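# Estimating the Gaussian BROJA Decomposition from Samples: Sharp Rates for Constituents of Comparable Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate partial information decomposition (PID) splits the information that two "constituent" variables carry about a "message" into unique, redundant and synergistic parts. For jointly Gaussian vectors, the BROJA decomposition is a known function of the covariance matrix. In applications this matrix must be estimated from $n$ samples. We determine, up to constant factors, the smallest half-width of a confidence interval for each component that is valid for every nonsingular covariance matrix. We assume that $n$ exceeds a constant multiple of the total dimension, and that the constituents either have comparable dimensions or both have at least the dimension $d_M$ of the message. The half-width is then $r^{5/4}d_M^{1/4}/(\sqrt n\log 2r)$, where $r$ is the smallest of the three dimensions.

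When all three dimensions equal $d$, a small fixed accuracy therefore takes order $d^3/\log^2 d$ samples, although the mutual informations being decomposed take only $O(d)$. In this case the lower bound also holds for the deficiency-based PID and for every additive, rotation-invariant Blackwellian PID. Testing Blackwell sufficiency against a small fixed amount of BROJA unique information takes order $d^3/\log^4 d$ samples. Our estimator removes bias by giving the samples random complex weights. A variant needs only $O(d)$ samples when the generalized eigenvalues of the two posterior covariances are bounded away from one.

## I. Introduction

A bivariate PID [2] describes how two variables $X$ and $Y$ share their information about a message $M$. Suppose that $M=[M_1,M_2]$, that $X$ is a noisy view of both coordinates, and that $Y$ is an equally noisy view of $M_1$ alone. What each view says about $M_1$ is *redundant*. What $X$ says about $M_2$ is *unique*. The further gain from averaging the two views of $M_1$ is *synergistic*.

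The definitions with a decision-theoretic meaning [3], [4] are optimization problems over distributions, and much work has gone into solving them for Gaussians. Barrett [5] treated scalar messages. Venkatesh and Schamberg [1] showed that his formula fails for vector messages, characterized Blackwell sufficiency in that setting, and gave a convex approximation to the deficiency-based PID. Algorithms for the BROJA decomposition, which we call the $\sim$-PID as in [1], followed in [6], [7]. Recently Kolchinsky [8] and Sheelo, Golan and Pakman [9] obtained it in closed form.

These results take the covariance matrix as given. The last question raised in [1] is what can be said, and with what confidence, when that matrix is estimated from data. The plug-in estimate is known to be substantially biased, and corrections have been proposed and evaluated empirically [6], [10]. To our knowledge, no published result says how accurate a corrected estimate can be.

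This paper makes three contributions, each for sample sizes above a constant multiple of the total dimension.

1. We bound the minimax accuracy of the Gaussian $\sim$-PID from both sides (Sections III-A and III-B). The bounds match up to constants when $X$ and $Y$ have comparable dimensions, or when both have at least the dimension of $M$. They need no assumption on signal strength or conditioning.
2. We find the sharp detection threshold for a failure of Blackwell sufficiency, when $X$ and $Y$ have at least the dimension of $M$ (Section III-C).
3. For equal dimensions, we extend the lower bound for estimation to the deficiency-based PID, to its approximations in [1], and to all additive, rotation-invariant Blackwellian PIDs (Section III-D).

Several of our tools come from earlier work.

- Pairing smooth approximation with moment matching for non-smooth functionals is due to Lepski, Nemirovski and Spokoiny [12] and Cai and Low [13]. Juditsky and Nemirovski [14] used moment matching for tests of positivity.
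- For covariance matrices, the closest results concern spectral moments [15], smooth functionals [16], and analytic distances between two covariances [17]. The Gaussian PID is not smooth, and its kink sets the rate.
- Cancelling Gaussian noise with imaginary Gaussian noise is a known device for measurement error [18]. We have not seen the complex Poisson weights used here, which do the same for a sample covariance.
- The second-moment calculation for a single spike is standard [19].

## II. The Gaussian PID and the Estimation Problem

Let $(M,X,Y)\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and dimensions $d_M,d_X,d_Y$. Write $\mathbb E[X|M]=H_XM$ and $\Gamma_X=\operatorname{Cov}(M|X)$, and likewise for $Y$. Then $\Gamma_X^{-1}=\Sigma_M^{-1}+H_X^{\mathsf T}\Sigma_{X|M}^{-1}H_X$. Logarithms are natural, $\|\cdot\|$ is the operator norm, and $\mathsf T$ denotes transposition without conjugation.

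A bivariate PID consists of four non-negative functions of the joint distribution such that
$$
\begin{gathered}
I(M;X)=UI_X+RI,\qquad I(M;Y)=UI_Y+RI,\\
I(M;(X,Y))=UI_X+UI_Y+RI+SI .
\end{gathered}\tag{1}
$$

**Definition 1 (Blackwellian PID [1]).** We write $Y\succcurlyeq_M X$, and call $Y$ Blackwell sufficient, if some channel applied to $Y$ produces $X'$ with $P_{X'|M}=P_{X|M}$. A PID is *Blackwellian* if $UI_X=0$ exactly when $Y\succcurlyeq_M X$, and symmetrically for $UI_Y$.

For Gaussians, $Y\succcurlyeq_M X$ if and only if $\Gamma_Y\preccurlyeq\Gamma_X$ [1], [20].

**Definition 2 ($\sim$-PID [3]).** Let $\widetilde{UI}_X=\inf_Q I_Q(M;X|Y)$, where $Q$ ranges over distributions with $Q_{MX}=P_{MX}$ and $Q_{MY}=P_{MY}$. The other components follow from (1).

**Theorem 1 ([8], [9]).** *Let $\lambda_1,\dots,\lambda_{d_M}$ be the eigenvalues of $\Gamma_X^{-1}\Gamma_Y$. Then*
$$
\widetilde{UI}_X=\tfrac12\sum_i(\log\lambda_i)_+,\qquad \widetilde{UI}_Y=\tfrac12\sum_i(-\log\lambda_i)_+ .\tag{2}
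$$

We call an eigenvalue at or near one a *tie*. It marks a direction of $M$ that $X$ and $Y$ convey about equally well.

We observe $n$ independent copies of $(M,X,Y)$ and know nothing else about $\Sigma$. Fix an error probability $\alpha\in(0,\frac12)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line, and $\asymp$ means equality up to such constants. Put
$$
D=d_M+d_X+d_Y,\qquad r=\min\{d_M,d_X,d_Y\},\qquad s=\min\{d_M,\;d_X+d_Y\}.
$$

**Definition 3 (Minimax accuracy).** For a function $U(\Sigma)$, let $\varepsilon_n(U)$ be the infimum of all $\varepsilon$ for which some, possibly randomized, estimator satisfies $\mathbb P_\Sigma(|\widehat U-U(\Sigma)|\le\varepsilon)\ge1-\alpha$ for every $\Sigma\succ0$.

**Remark 1.** Mutual information is easy to estimate [11]. Let $W$ be a $k$-dimensional Wishart matrix with scale $\Gamma$ and $m$ degrees of freedom. Then $\log\det W-\log\det\Gamma$ is a sum of independent $\log\chi^2$ variables with $m,\dots,m-k+1$ degrees of freedom. Its mean is known, and its variance is $O(k/m)$ for $m\ge2k$.

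Apply this to the marginal and conditional covariances of whichever argument of the mutual information has smaller dimension. For $n\ge CD$, each mutual information in (1) then has $\varepsilon_n\le C\sqrt{s/n}$.

## III. Main Results

To see the difficulty, take $X=M+Z_X$ and $Y=M+Z_Y$, where $M$, $Z_X$ and $Z_Y$ are independent standard Gaussians in $\mathbb R^d$. Every $\lambda_i$ equals one. Sampling noise scatters the estimated eigenvalues to both sides of one, and (2) turns this scatter into spurious unique information. At this one system the bias could be subtracted. The question is whether the data can tell it apart from a system whose eigenvalues really are scattered.

### A. How Many Samples Does the $\sim$-PID Need?

Define
$$
\rho_n(k)=\frac{k^{5/4}\,d_M^{1/4}}{\sqrt n\,\log(2k)} .
$$

**Theorem 2 (Minimax accuracy of the $\sim$-PID).** *Let $n\ge CD$, and let $U$ be any of the four components of the $\sim$-PID. Then*
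$$
c\,\rho_n(r)\;\le\;\varepsilon_n(U)\;\le\;C\,\rho_n(s).
$$

The upper bound is proved in Appendix B and the lower bound in Appendix C. They match whenever $s/r$ is bounded. This holds for every $d_M$ if $d_X$ and $d_Y$ are within a fixed factor of each other, and for all $d_X,d_Y\ge d_M$. Since $\varepsilon_n$ is non-increasing in $n$, we obtain the following.

**Corollary 3.** *Let $d_M=d_X=d_Y=d$ and $0<\varepsilon\le cd/\log(2d)$. The number of samples needed to estimate a component of the $\sim$-PID to accuracy $\varepsilon$ is*
$$
n\asymp\frac{d^3}{\varepsilon^2\log^2(2d)} .
$$

**Remark 2.** Suppose that $\widehat\Gamma_X$ and $\widehat\Gamma_Y$ are within factors $1\pm\sigma$ of $\Gamma_X$ and $\Gamma_Y$ in the positive semidefinite order, with $\sigma\le\frac12$. By the Courant–Fischer theorem, the ordered eigenvalues satisfy
$$
|\log\widehat\lambda_i-\log\lambda_i|\le3\sigma .\tag{3}
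$$
In the setting of Corollary 3, the plug-in estimator therefore has error $O(d^{3/2}/\sqrt n)$. No bias correction can improve on this worst-case bound by more than a factor of order $\log(2d)$. The systems that prevent it are well conditioned.

### B. Removing the Bias with Complex Weights

The estimator has three steps. We isolate the kink in (2) as a spectral sum over an $s\times s$ matrix. We replace the kink by an entire function. We then evaluate the result at a complex-valued covariance estimate, at which holomorphic functions have almost no bias.

*Isolating the kink.* Let $f(x)=\log(1+|x|)$. In **Case I**, where $s=d_M$, put
$$
L=\tfrac12(\Gamma_X+\Gamma_Y),\qquad A=(\Gamma_X+\Gamma_Y)^{-1}(\Gamma_Y-\Gamma_X).
$$
In **Case II**, where $s=d_X+d_Y<d_M$, let $H$ stack $H_X$ above $H_Y$. Let $R=\operatorname{diag}(\Sigma_{X|M},\Sigma_{Y|M})$ and $J=\operatorname{diag}(I_{d_X},-I_{d_Y})$, and put
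$$
Q=H\Sigma_MH^{\mathsf T}R^{-1},\qquad L=I+\tfrac12Q,\qquad A=(2I+Q)^{-1}QJ .
$$
In both cases let $V=\log\det L+\operatorname{Tr}f(A)$, where the trace means the sum of $f$ over the eigenvalues. Appendix A shows that
$$
V=\begin{cases}\log\det\Sigma_M-2\widetilde{RI}&\text{in Case I},\\ 2I(M;Y)+2\widetilde{UI}_X&\text{in Case II}.\end{cases}\tag{4}
$$
By (1) and Remark 1, it suffices to estimate $V$.

*Smoothing.* Let $\kappa$ be the probability density proportional to $(\sin(x/4)/x)^4$. Let $f_h$ be the convolution of $f$ with $h^{-1}\kappa(\cdot/h)$. For large constants $C_0$ and $C_1$, set
$$
\sigma=C_0\frac{(s\,d_M)^{1/4}}{\sqrt n},\qquad h=\frac{C_1\sigma}{\log(2s)} .\tag{5}
$$

*Complex weights.* Split the sample into four equal parts. Within a part, we may regress one variable on another and express the residuals in an orthonormal basis of the complement of the design. This gives at least $n/10$ independent Gaussian vectors whose covariance is the conditional covariance.

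**Definition 4 (Complex covariance estimate).** Let $z_1,z_2,\dots$ be independent $\mathcal N(0,\Gamma)$ vectors. Draw $N\sim\operatorname{Poisson}(\nu)$ with $\nu=n/20$. Draw independent weights $w_j=2e^{i\phi_j}$, where $\phi_j$ has density $(1+\cos\phi)/2\pi$ on $[-\pi,\pi]$. Set
$$
\check\Gamma=\frac1\nu\sum_{j\le N}w_j\,z_jz_j^{\mathsf T}.
$$

The weights satisfy $\mathbb Ew=1$ and $\mathbb Ew^k=0$ for all $k\ge2$. As a result, *every* polynomial in the entries of $\check\Gamma$ is unbiased for the same polynomial in $\Gamma$ (Lemma 7).

In Case I, form $\check\Gamma_X$ and $\check\Gamma_Y$ from two different parts. In Case II, form $\check\Sigma_M$, $\check\Sigma_{X|M}$ and $\check\Sigma_{Y|M}$ from three different parts. On the fourth part, regress $(X,Y)$ on $M$ to get the least-squares estimate $\widehat H$. Let $\Pi=\sum_jM_jM_j^{\mathsf T}$ over that part, place $d_M$ of its residual vectors in the columns of a matrix $Z$, and set $\check H=\widehat H+iZ\Pi^{-1/2}$.

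**Definition 5 (The estimator).** Substitute these estimates into $L$ and $A$ to obtain $\check L$ and $\check A$. Let $\widehat V$ be the average of
$$
\log|\det\check L|+\operatorname{Re}\operatorname{Tr}f_h(\check A)
$$
over $s^2$ independent draws of the Poisson counts and weights, all using the same data. Output zero if a count exceeds $n/10$ or the expression is undefined.

This estimator attains the upper bound in Theorem 2. If there are no ties, smoothing is unnecessary, and the PID can be estimated at the rate of Remark 1.

**Theorem 4 (Systems without ties).** *Let $n\ge CD$ and $d_M\le d_X+d_Y$. Each component of the $\sim$-PID has a confidence interval with coverage at least $1-\alpha$ for every $\Sigma\succ0$ and half-width at most $C\rho_n(s)$. Whenever*
$$
\min_i|\log\lambda_i|\ge C\sqrt{d_M/n},
$$
*its half-width is at most $C\sqrt{d_M/n}$ with probability at least $1-\alpha$.*

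A proof is given in Appendix B.

### C. Can Blackwell Sufficiency Be Tested with Fewer Samples?

One may only want to know whether $X$ has any unique information. Let $\varepsilon_n^{\rm test}$ be the infimum of all $\varepsilon$ for which some test of
$$
Y\succcurlyeq_M X\qquad\text{against}\qquad\widetilde{UI}_X\ge\varepsilon
$$
has both error probabilities at most $\alpha$, uniformly in $\Sigma$.

**Theorem 5 (Testing Blackwell sufficiency).** *If $d_M\le\min\{d_X,d_Y\}$ and $n\ge CD$, then*
$$
\varepsilon_n^{\rm test}\asymp\frac{d_M^{3/2}}{\sqrt n\,\log^2(2d_M)} .
$$

The two halves are proved in Appendices B and C. Detection is thus easier than estimation by one logarithm in accuracy. The hard alternatives spread their unique information thinly over many directions of $M$.

### D. Does Another Definition of the PID Help?

**Definition 6 (Deficiency-based PIDs [4], [1]).** Let
$$
\delta_Y=\inf_{P_{Y'|X}}\mathbb E_M\,D\bigl(P_{Y|M}\,\|\,P_{Y'|X}\circ P_{X|M}\bigr),
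$$
and define $\delta_X$ symmetrically. The $\delta$-PID has $RI=\min\{I(M;X)-\delta_X,\;I(M;Y)-\delta_Y\}$. The $\delta_G$-PID restricts the infimum to channels $\mathcal N(TX,\Sigma_T)$. The $\widehat\delta_G$-PID uses one particular such channel. It sets $\Sigma_T=\Sigma_Y-T\Sigma_XT^{\mathsf T}$, and chooses $T$ to minimize $\|\Sigma_Y^{-1/2}(TH_X-H_Y)\Sigma_M^{1/2}\|_F$ subject to $\Sigma_T\succcurlyeq0$.

Call a PID *additive* if its components add over independent systems. Call it *rotation-invariant* if orthogonal transformations of $M$, of $X$ and of $Y$ leave it unchanged.

**Theorem 6 (Other PIDs).** *Let $d_M=d_X=d_Y=d\ge2$ and $n\ge CD$. Then*
$$
\varepsilon_n(U)\ge \frac{c\,d^{3/2}}{\sqrt n\,\log(2d)}
$$
*for every component $U$ of*

*(a) any additive, rotation-invariant Blackwellian PID;*

*(b) the $\delta$-PID, the $\delta_G$-PID and the $\widehat\delta_G$-PID.*

*For the $\delta_G$-PID, we also have $\varepsilon_n(U)\le Cd^{3/2}/\sqrt n$.*

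A proof is given in Appendix D.

## IV. Summary and Open Questions

For Gaussian systems with three equal dimensions $d$, the mutual informations can be estimated to fixed accuracy from $O(d)$ samples. Their $\sim$-PID takes order $d^3/\log^2d$ samples in the worst case. The cause is ties between the constituents, and the data can certify when there are none.

Several questions remain.

- The bounds in Theorem 2 do not match when one constituent has much smaller dimension than both the message and the other constituent. What is the rate there?
- A logarithmic gap remains for the $\delta_G$-PID. For the $\delta$- and $\widehat\delta_G$-PIDs we have proved only lower bounds.
- Our constants are not optimized, and we report no experiments. A practical version of Definition 5 will need data-driven choices of $h$ and of the interval width.

## Appendix A. Properties of the Complex Estimates

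The constant in the assumption $n\ge CD$ is chosen last. In particular, $\sigma$ is as small a constant as we need.

### A. Derivation of Equation (4)

Put $a_i=(\lambda_i-1)/(\lambda_i+1)$. In Case I these are the eigenvalues of $A$. Choose coordinates for $M$ in which $\Gamma_X=\operatorname{diag}(1-a_i)$ and $\Gamma_Y=\operatorname{diag}(1+a_i)$, so that $L=I$. By (1) and (2),
$$
2\widetilde{RI}=\log\det\Sigma_M-\log\det L-\sum_if(a_i).
$$
Both sides are independent of the coordinates, which proves (4) in Case I.

In Case II, let $K=\Gamma_X^{-1}+\Gamma_Y^{-1}=2\Sigma_M^{-1}+H^{\mathsf T}R^{-1}H$. The $a_i$ are the eigenvalues of $K^{-1}H^{\mathsf T}R^{-1}JH$. In coordinates with $\Gamma_X^{-1}=\operatorname{diag}(1+a_i)$ and $\Gamma_Y^{-1}=\operatorname{diag}(1-a_i)$, we find
$$
2I(M;Y)+2\widetilde{UI}_X=\log\det(\Sigma_MK/2)+\sum_if(a_i).
$$

Now consider any complex matrices $Q'=H_1\Sigma'H_2^{\mathsf T}R'^{-1}$ and $K'=2\Sigma'^{-1}+H_2^{\mathsf T}R'^{-1}H_1$, with $\Sigma'$, $R'$ and $K'$ invertible. Sylvester's determinant identity and the push-through identity give
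$$
\det(I+Q'/2)=\det(\Sigma'K'/2),\qquad (2I+Q')^{-1}Q'J=H_1K'^{-1}H_2^{\mathsf T}R'^{-1}J .\tag{6}
$$
The last matrix has the same nonzero eigenvalues as $K'^{-1}H_2^{\mathsf T}R'^{-1}JH_1$. Applying this to $Q$ and $K$, and using $f(0)=0$, proves (4) in Case II.

### B. The Estimation Noise

All Poisson counts are at most $n/10$, except with probability $3s^2e^{-cn}$. We may therefore analyze the estimator as if each sequence $z_1,z_2,\dots$ were infinite.

Call a complex random array $E$ *null* if $\mathbb EP(E)=P(0)$ for every polynomial $P$ in its entries, with no conjugates allowed. Independent null arrays are jointly null. A polynomial image of a null array is null if the polynomial has no constant term.

Our arrays are functions of standard Gaussian data and of the auxiliary counts and weights. Write $\|\partial E\|$ for the norm of the derivative in the Gaussian data, as a map from the Euclidean norm to the Frobenius norm.

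**Lemma 7.** *Let $\Gamma=I_k$ in Definition 4, and put $E=\check\Gamma-I$. Then $E$ is null. If $j\ge1$ and $k+j\le n$, then*
$$
(\mathbb E\|E\|^j)^{1/j}\le C\sqrt{(k+j)/n},\qquad\mathbb E\|\partial E\|^2\le C/n .
$$

*Proof.* The matrix $\check\Gamma$ is a compound Poisson sum. A joint cumulant of order $\ell$ of its entries equals $\nu^{1-\ell}\,\mathbb Ew^\ell$ times the corresponding moment of $zz^{\mathsf T}$. All cumulants of order at least two therefore vanish, and the mean is $I$. Hence $E$ is null.

For a real unit vector $u$, the real and imaginary parts of $u^{\mathsf T}Eu$ are centered compound Poisson sums. Their jumps are bounded in modulus by $2\chi_1^2/\nu$, so their cumulant generating functions are at most $Ct^2/\nu$ for $|t|\le c\nu$. Chernoff's bound and a $\frac14$-net of size $9^k$ give
$$
\mathbb P\Bigl(\|E\|>C\sqrt{(k+t)/n}+C(k+t)/n\Bigr)\le e^{-t}\qquad(t\ge0).
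$$
Integrating this tail proves the moment bound.

Finally, $\|\partial E\|$ is at most $4/\nu$ times the norm of the matrix $[z_1,\dots,z_N]$. That norm has second moment at most $Cn$. ∎

**Lemma 8.** *In Case II, condition on a design of the fourth part with $\Pi\succcurlyeq n\Sigma_M/8$; this holds with probability at least $1-e^{-cn}$. In both cases, $(\check L,\check A)$ is a function of a random element $\mathcal E$ of a complex vector space of matrices, and equals $(L,A)$ at $\mathcal E=0$. The following hold, with constants independent of $C_0\ge1$.*

*(a) $\mathcal E$ is null, $(\mathbb E\|\mathcal E\|^{2s})^{1/2s}\le C/C_0$, and $\mathbb E\|\partial\mathcal E\|^2\le C/s$.*

*(b) On the ball $\|\mathcal E\|\le2$, the matrix $\check A$ is holomorphic, and its eigenvalues have imaginary parts at most $C\sigma$ in modulus. On the same ball, $\log\det\check L$ has a holomorphic branch within $Cs\sigma$ of $\log\det L$.*

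*Proof.* Invertible linear maps of $M$, $X$ or $Y$ only conjugate $\check A$ and rescale $\det\check L$, in distribution. We may thus choose convenient coordinates.

*Case I.* Take $\Gamma_X+\Gamma_Y=I$, so that $A$ is real symmetric with $\|A\|\le1$. Write
$$
\check\Gamma_X=\Gamma_X^{1/2}(I+E_1)\Gamma_X^{1/2},\qquad\check\Gamma_Y=\Gamma_Y^{1/2}(I+E_2)\Gamma_Y^{1/2},
$$
and put $\mathcal E=\operatorname{diag}(E_1,E_2)/\sigma$. Part (a) follows from Lemma 7. On the ball,
$$
\|2\check L-I\|\le C\sigma,\qquad\|\check A-A\|\le C\sigma .\tag{7}
$$
By the Bauer–Fike theorem, each eigenvalue of $\check A$ is within $C\sigma$ of an eigenvalue of $A$. This gives (b).

*Case II, part (a).* Take $\Sigma_M=I$ and $R=I$. The joint noise covariance then satisfies $\Sigma_{XY|M}\preccurlyeq2I$, and
$$
\Xi:=\check H-H=\Sigma_{XY|M}^{1/2}(W_1+iW_2)\Pi^{-1/2},
$$
where $W_1,W_2$ are independent standard Gaussian matrices. The matrix $\Xi$ is circularly symmetric, hence null.

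Write $H=GO$, where $G=(HH^{\mathsf T})^{1/2}$ and $O$ has $s$ orthonormal rows. Define the $s\times s$ matrices
$$
E_1=O\check\Sigma_MO^{\mathsf T}-I,\quad E_2=\Xi\check\Sigma_MO^{\mathsf T},\quad E_3=\Xi\check\Sigma_M\Xi^{\mathsf T},\quad E_4=\check R-I .
$$
All but $E_2$ are symmetric, and
$$
\check Q=\bigl[G(I+E_1)G+E_2G+GE_2^{\mathsf T}+E_3\bigr](I+E_4)^{-1}.\tag{8}
$$
Put $\mathcal E=\operatorname{diag}(E_1,E_2,E_3/\sigma,E_4)/\sigma$. It is a polynomial without constant term in independent null arrays, so it is null.

The following bounds hold for moments of order $2s$.

- By Lemma 7, $\|E_1\|$ and $\|E_4\|$ are $O(\sqrt{s/n})$, and $\|\check\Sigma_M\|=O(1)$.
- Given $\check\Sigma_M$, the matrix $E_2$ is Gaussian, with norm $O(\|\check\Sigma_M\|\sqrt{s/n})$.
- Given $\check\Sigma_M$ and a real unit vector $u$, the scalar $u^{\mathsf T}E_3u$ is a *centered* quadratic form in $2d_M$ standard Gaussians. Its coefficient matrix has norm $O(\|\check\Sigma_M\|/n)$. The Hanson–Wright inequality [21] and a net of size $9^s$ give $\|E_3\|=O(\|\check\Sigma_M\|\sqrt{sd_M}/n)$.

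With (5), these prove the moment bound in (a).

For the derivative, use the product rule, Lemma 7, and the bounds $\|\partial\Xi\|^2\le C/n$ and $\mathbb E\|\Xi\|^4\le C(d_M/n)^2$. They give $\mathbb E\|\partial E_j\|^2\le C/n$ for $j\ne3$, and $\mathbb E\|\partial E_3\|^2\le Cd_M/n^2$. Dividing by $\sigma^2$ and $\sigma^4$ respectively gives at most $C/s$.

*Case II, part (b).* We realize (8) as a small perturbation of a system with a $2s$-dimensional message. Let $E_5=E_2(I+E_1)^{-1}$, and set
$$
\begin{gathered}
H_0=[\,G,\;0\,],\qquad H_1=[\,G+E_5,\;\sigma I\,],\qquad H_2=[\,G+E_5,\;(E_3-E_5E_2^{\mathsf T})/\sigma\,],\\
\Sigma'=\operatorname{diag}(I+E_1,I),\qquad R'=I+E_4 .
\end{gathered}
$$
Multiplying out gives $\check Q=H_1\Sigma'H_2^{\mathsf T}R'^{-1}$. On the ball, $H_1-H_0$, $H_2-H_0$, $\Sigma'-I$ and $R'-I$ all have norm $O(\sigma)$.

Let $P=(2I+H_0^{\mathsf T}H_0)^{-1/2}$. Since $\|P\|\le1$ and $\|H_0P\|\le1$, we have, uniformly in $G$,
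$$
PK'P=I+O(\sigma),\qquad PH_2^{\mathsf T}R'^{-1}JH_1P=PH_0^{\mathsf T}JH_0P+O(\sigma).
$$
By (6), the nonzero eigenvalues of $\check A$ are thus those of a real symmetric matrix plus a perturbation of norm $O(\sigma)$. The Bauer–Fike theorem bounds their imaginary parts. Also by (6),
$$
\det\check L/\det L=\det\Sigma'\,\det(PK'P).
$$
The right side has a holomorphic logarithm of size $O(s\sigma)$. ∎

## Appendix B. Proofs of the Upper Bounds

### A. Estimating a Holomorphic Function

Let $\mathcal E_1,\dots,\mathcal E_{s^2}$ be the values of $\mathcal E$ for the $s^2$ draws in Definition 5.

**Lemma 9.** *Let $F$ be holomorphic on the unit ball, with $|F-F(0)|\le B$. Let $\Lambda$ be its Lipschitz constant for the Frobenius norm on the ball $\|\mathcal E\|\le\frac12$. Then $\Lambda\le2B$. If $C_0$ is large enough, then with probability at least $1-\alpha/4$, all $\|\mathcal E_l\|\le\frac12$ and*
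$$
\Bigl|\frac1{s^2}\sum_lF(\mathcal E_l)-F(0)\Bigr|\le C\Bigl(\frac{\Lambda}{\sqrt s}+\frac Bs\Bigr)\le\frac{CB}{\sqrt s}.
$$

*Proof.* Cauchy's estimate on discs of radius $\frac12$ gives $\Lambda\le2B$.

Let $\eta=C/C_0\le\frac14$ be the moment bound of Lemma 8(a). By Markov's inequality, some $\|\mathcal E_l\|$ exceeds $\frac12$ with probability at most $s^2(2\eta)^{2s}\le16\eta^2$. This is below $\alpha/8$ for large $C_0$.

Let $\pi$ be the Frobenius projection onto the convex set $\|\mathcal E\|\le\frac12$, and put $\Phi=F\circ\pi-F(0)$. Then $|\Phi|\le B$, and $\Phi$ is $\Lambda$-Lipschitz everywhere. It suffices to bound the mean and variance of the average of the $\Phi(\mathcal E_l)$.

*Mean.* Expand $F-F(0)=\sum_{j\ge1}F_j$ in homogeneous polynomials. Cauchy's estimate gives $|F_j(\mathcal E)|\le B\|\mathcal E\|^j$. The polynomial $P_s=\sum_{j=1}^sF_j$ has mean zero, because $\mathcal E$ is null. Moreover,
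$$
|\Phi-P_s|\le\begin{cases}B2^{-s}&\text{if }\|\mathcal E\|\le\frac12,\\ 2B(2\|\mathcal E\|)^{2s}&\text{otherwise}.\end{cases}
$$
Hence $|\mathbb E\Phi|\le B2^{-s}+2B(2\eta)^{2s}\le3B/s$.

*Variance.* Given the data, the draws are independent, so their average has conditional variance at most $B^2/s^2$. Jensen's inequality, followed by the Gaussian Poincaré inequality with counts and weights held fixed, gives
$$
\operatorname{Var}\bigl(\mathbb E[\Phi\mid\text{data}]\bigr)\le\Lambda^2\,\mathbb E\|\partial\mathcal E\|^2\le C\Lambda^2/s .
$$
Chebyshev's inequality completes the proof. ∎

### B. The Upper Bound in Theorem 2

Since $f$ is 1-Lipschitz, $|f_h-f|\le Ch$ on $\mathbb R$. The kernel is entire and satisfies $|\kappa(x+iy)|\le Ce^{|y|}(1+|x|)^{-4}$. Therefore $f_h$ is entire and real on $\mathbb R$, with $|f_h'(x+iy)|\le Ce^{|y|/h}$. It follows that
$$
|\operatorname{Im}f_h(x+iy)|\le C|y|e^{|y|/h}.
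$$

Let $F=\log\det\check L+\operatorname{Tr}f_h(\check A)$, so that $\widehat V$ is the average of $\operatorname{Re}F(\mathcal E_l)$. By Lemma 8(b) and (5), for $C_1$ large enough,
$$
|\operatorname{Im}F|\le Cs\sigma e^{C\sigma/h}\le Cs^{5/4}\sigma\qquad\text{on }\|\mathcal E\|\le2 .
$$
The Borel–Carathéodory inequality, applied on each complex line through the origin, gives $|F-F(0)|\le Cs^{5/4}\sigma$ on the unit ball. Also $|F(0)-V|\le Csh$. On the event of Lemma 9,
$$
|\widehat V-V|\le Cs^{3/4}\sigma+\frac{Cs\sigma}{\log(2s)}\le C\rho_n(s).
$$
By Remark 1, the remaining terms in (1) and (4) are estimated within $C\sqrt{s/n}\le C\rho_n(s)$. For suitable constants, the failure probabilities add up to less than $\alpha$. ∎

### C. Proof of Theorem 4

We are in Case I. First suppose that $\min_i|\log\lambda_i|\ge C_2\sigma$ for a large constant $C_2$. Then $|a_i|\ge C_2\sigma/4$, and by (7) the eigenvalues of $\check A$ avoid the imaginary axis. Replace $f_h$ by
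$$
f(z)=\log(1\pm z)\qquad\text{for }\pm\operatorname{Re}z>0 .
$$
The resulting $F$ is holomorphic, and $F(0)=V$ exactly. Since $|\operatorname{Im}f(z)|\le|\operatorname{Im}z|$, the argument above gives $B\le Cs\sigma$.

To bound $\Lambda$, write $f'(\check A)-f'(A)$ as a Cauchy integral over the boundaries of the two rectangles $\{0\le\pm\operatorname{Re}z\le2,\ |\operatorname{Im}z|\le1\}$. On each, the relevant branch satisfies $|f'|\le1$. By (7), the resolvents of $\check A$ and $A$ differ there by at most $C\sigma/\operatorname{dist}(z,\operatorname{spec}A)^2$. This integrates to $O(1)$, so $\|f'(\check A)\|\le C$. Now
$$
dF=\operatorname{Tr}(\check L^{-1}d\check L)+\operatorname{Tr}(f'(\check A)\,d\check A),
$$
and both $d\check L$ and $d\check A$ have Frobenius norm at most $C\sigma\|d\mathcal E\|_F$. Hence $\Lambda\le C\sqrt s\,\sigma$. Lemma 9 gives an error of at most $C\sigma\le C\sqrt{d_M/n}$.

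It remains to choose between the two estimators. Compute $\widehat\lambda_i$ from the ordinary sample covariances of the residual vectors. For large $C_0$, (3) holds with probability at least $1-\alpha/8$. Report the short interval if $\min_i|\log\widehat\lambda_i|\ge(C_2+3)\sigma$, and the interval of Theorem 2 otherwise. When (3) holds, the short interval is used only if its hypothesis is true. It is always used if $\min_i|\log\lambda_i|\ge(C_2+6)\sigma$. ∎

### D. The Upper Bound in Theorem 5

We are again in Case I, with $s=d_M$. For a large constant $C_3$, put $\tau=C_3\sigma/\log^2(2s)$ and
$$
\varphi(z)=2\tau\bigl(\cosh\sqrt{z/\tau}-1\bigr).
$$
This function is entire. It takes values in $[-4\tau,0]$ on the negative axis, and $\varphi(x)\ge x$ for $x\ge0$.

The test rejects if $\max_i\log\widehat\lambda_i>3\sigma$, or if the average of $\operatorname{Re}\operatorname{Tr}\varphi(\check A)$ over the draws exceeds $C_4s\tau$. By (3), with high probability the first rule does not reject under the null, and does reject when $\max_i\log\lambda_i>6\sigma$. We may therefore assume that $\max_i\log\lambda_i\le6\sigma$, so that all $a_i\le3\sigma$.

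By (7), each eigenvalue $z$ of $\check A$ then lies within $C\sigma$ of $(-\infty,0]$. Hence
$$
(\operatorname{Re}\sqrt z)^2=\tfrac12(|z|+\operatorname{Re}z)\le C\sigma,\qquad|\varphi(z)|\le4\tau e^{\sqrt{C\sigma/\tau}}\le4\tau\sqrt{2s}.
$$
Lemma 9, with $B=Cs^{3/2}\tau$, shows that the average is within $C_4s\tau$ of $\operatorname{Tr}\varphi(A)$ for a suitable $C_4$.

Under the null, all $a_i\le0$ and $\operatorname{Tr}\varphi(A)\le0$. In general, $\widetilde{UI}_X=\sum_i\operatorname{artanh}((a_i)_+)\le2\sum_i(a_i)_+$, so
$$
\operatorname{Tr}\varphi(A)\ge\tfrac12\widetilde{UI}_X-4s\tau .
$$
The test therefore rejects once $\widetilde{UI}_X\ge Cs\tau$, which is the stated rate. ∎

## Appendix C. Proofs of the Lower Bounds

### A. Singular Values That the Data Cannot Resolve

All our hard families have $\Sigma_M=I$, independent standard noises in $X$ and $Y$, and a fixed $H_Y$. They are indexed by a $p\times q$ matrix $\Theta$ with $p\le q\le d_M$. The gain $H_X$ is a fixed matrix plus $\mathcal H(\Theta)$, where $\mathcal H$ is linear and $\|\mathcal H(\Theta)\|_F^2\le2\|\Theta\|_F^2$. Coordinates that we do not mention have zero gain. Put
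$$
m=\lceil p/2\rceil,\qquad\sigma_0=\frac{(pq)^{1/4}}{6\sqrt n}.
$$

A probability measure $\mu$ on $[0,\sigma_0]$ defines a prior $\Theta=\sum_{i\le m}\theta_iu_iv_i^{\mathsf T}$. Here the $\theta_i$ are independent with law $\mu$, and $(u_i)$ and $(v_i)$ are independent, uniformly random orthonormal frames. Let $\mathbb P_\mu$ be the resulting law of the sample.

**Lemma 10.** *Let $\mu_0$ and $\mu_1$ be supported on $[0,\gamma\sigma_0]$ with $\gamma\le1$, and have the same even moments up to order $2k$. Then*
$$
\operatorname{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_1})\le m(\gamma^2/4)^{k+1}+e^{-cn}.
$$

*Proof.* The law of the messages does not depend on $\Theta$, and $\|\sum_jM_jM_j^{\mathsf T}\|\le2n$ except with probability $e^{-cn}$. Given such messages, the map $\Theta\mapsto(\mathcal H(\Theta)M_j)_{j\le n}$ is $2\sqrt n$ times a contraction. The rest of the sample can therefore be generated from
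$$
\mathbf Z=2\sqrt n\,\Theta+W,
$$
with $W$ standard Gaussian, by applying that contraction and adding independent noise. It suffices to compare the two laws of $\mathbf Z$.

Change the laws of $\theta_1,\dots,\theta_m$ from $\mu_0$ to $\mu_1$ one at a time. At step $i$, reveal all the other triples $(\theta_j,u_j,v_j)$; this can only increase the distance. The vectors $u_i$ and $v_i$ are then uniform on spheres in spaces of dimensions $p'=p-m+1\ge p/2$ and $q'=q-m+1\ge q/2$. What remains is a single spike $tuv^{\mathsf T}$ in $p'\times q'$ Gaussian noise, where $t=2\sqrt n\,\theta_i$.

Let $\ell_t$ be its likelihood ratio with respect to pure noise. With independent copies $u'$ and $v'$,
$$
\mathbb E_0[\ell_t\ell_{t'}]=\mathbb E\,e^{tt'\langle u,u'\rangle\langle v,v'\rangle}=\sum_{j\ge0}b_j(tt')^{2j}.
$$
Since $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/p'^j$, and similarly for $v$,
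$$
0\le b_j\le\frac{((2j-1)!!)^2}{(2j)!\,(p'q')^j}\le(p'q')^{-j}.
$$
On the support of the priors, $t^4/(p'q')\le\gamma^4/16$. The squared $L^2$ distance between the two averaged likelihood ratios is therefore
$$
\sum_jb_j\bigl(\mathbb E_{\mu_0}t^{2j}-\mathbb E_{\mu_1}t^{2j}\bigr)^2\le\sum_{j>k}(\gamma^4/16)^j .
$$
Each step thus costs at most $(\gamma^2/4)^{k+1}$ in total variation. ∎

**Lemma 11.** *Suppose that, whenever $\|\Theta\|\le\sigma_0$, the function $U$ equals a constant plus $\sum_{i\le p}g(\theta_i)$, where the $\theta_i$ are the singular values of $\Theta$. If $g\in C^2[0,\frac12]$ and $g'(0)\ne0$, then*
$$
\varepsilon_n(U)\ge c\,p\sigma_0/\log(2p),
$$
*with $c$ depending also on $g$.*

*Proof.* Let $\mathsf E_{2k}(\psi)$ be the error of the best uniform approximation of $\psi$ on $[-\sigma_0,\sigma_0]$ by polynomials of degree $2k$. We use three classical facts.

1. For continuous $\psi$, there are two probability measures on the interval that have equal moments up to order $2k$, and whose means of $\psi$ differ by $2\mathsf E_{2k}(\psi)$ [12], [13].
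2. $\mathsf E_{2k}(|x|)\ge c\sigma_0/k$ (Bernstein [22]).
3. $\mathsf E_{2k}(\psi)\le C\sigma_0^2\|\psi''\|_\infty/k^2$ (Jackson [22]).

The function $g(|x|)-g'(0)|x|$ has a bounded second derivative. Facts 2 and 3 then give $\mathsf E_{2k}(g(|x|))\ge c\sigma_0/k$ for large $k$.

Take $k=\lceil\log_2p\rceil$, and let $\mu_0,\mu_1$ be the images under $x\mapsto|x|$ of the measures in fact 1. The prior means of $U$ differ by $\Delta\ge cp\sigma_0/k$, while its prior standard deviations are at most $C\sqrt p\,\sigma_0$. Under each prior, $U$ is thus within $\Delta/4$ of its mean, except with probability $O(k^2/p)$.

An estimator with accuracy below $\Delta/4$ would distinguish the priors with total error at most $2\alpha+O(k^2/p)$. By Lemma 10, every test has total error at least $1-1/p-e^{-cn}$. Since $\alpha<\frac12$, this is a contradiction once $p$ exceeds a constant.

For smaller $p$, take point masses at $0$ and $\gamma\sigma_0$, with $\gamma$ a small constant. The two values of $U$ differ by at least $c\sigma_0$, and Lemma 10 applies with $k=0$. ∎

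### B. The Lower Bound in Theorem 2

Let $d_M\ge2$. Take $p=\min\{r,\lfloor d_M/2\rfloor\}\ge r/3$ and $q=d_M-p\ge d_M/2$. Split $M$ into $M'\in\mathbb R^p$ and $M''\in\mathbb R^q$, and let
$$
X=M'+\Theta M''+Z_X,\qquad Y=M'+Z_Y .
$$
A singular value decomposition splits this system into independent blocks. In the block with singular value $\theta$,
$$
\Gamma_X^{-1}=\begin{bmatrix}2&\theta\\\theta&1+\theta^2\end{bmatrix},\qquad\Gamma_Y^{-1}=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad\lambda_\pm=1+\frac{\theta^2}2\pm\frac\theta2\sqrt{2+\theta^2}.
$$
The block contributes $\frac12\log\lambda_+$ to $\widetilde{UI}_X$, and this has slope $1/(2\sqrt2)$ at zero.

Its three mutual informations are $\frac12\log(2+\theta^2)$, $\frac12\log2$ and $\frac12\log(3+2\theta^2)$. All have slope zero. By (1), every component satisfies the hypothesis of Lemma 11, which gives $\varepsilon_n(U)\ge c\rho_n(r)$.

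If $d_M=1$, the claim is $\varepsilon_n(U)\ge c/\sqrt n$. Each component has a nonzero derivative in a channel gain at some scalar system. Changing that gain by $\gamma/\sqrt n$ changes the law of the sample by $\gamma^2/2$ in KL-divergence. Pinsker's inequality, with $\gamma$ small, proves the claim. ∎

### C. The Lower Bound in Theorem 5

For bounded $d_M$, compare the scalar gains $H_X=1$ and $H_X=1+\gamma/\sqrt n$, with $H_Y=1$, as in the last paragraph. Otherwise take $p=q=\lfloor d_M/2\rfloor$, $\theta_0=\sigma_0/2$ and
$$
H_X=(1-\theta_0)I+\begin{bmatrix}0&\Theta\\\Theta^{\mathsf T}&0\end{bmatrix},\qquad H_Y=I .\tag{9}
$$
The eigenvalues of $H_X$ are $1-\theta_0\pm\theta_i$. Hence $Y\succcurlyeq_M X$ whenever all $\theta_i\le\theta_0$.

Let $k=\lceil\log_2p\rceil$ and $\theta_*=\theta_0(1+k^{-2})$. Let $x_0,\dots,x_{2k}$ be the extremal points of the Chebyshev polynomial $T_{2k}$, mapped to $[0,\theta_0]$. Lagrange interpolation gives weights $\beta_j$ such that $P(\theta_*)=\sum_j\beta_jP(x_j)$ for every polynomial $P$ of degree at most $2k$. The weights alternate in sign, so
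$$
\sum_j|\beta_j|=T_{2k}(1+2k^{-2})\le\cosh4 .
$$

Let $\mu_0$ put mass $(\beta_j)_+$ at each $x_j$. Let $\mu_1$ put mass $(-\beta_j)_+$ at each $x_j$ and mass one at $\theta_*$. These measures have equal total mass, and we normalize them. They then have equal moments up to order $2k$, and $\mu_1(\{\theta_*\})\ge1/\cosh4$.

Under $\mu_0$, the null hypothesis always holds. Under $\mu_1$, at least $cp$ eigenvalues of $H_X$ equal $1+\theta_0/k^2$, except with probability $O(1/p)$. On that event, (2) gives
$$
\widetilde{UI}_X\ge\frac{c\,p\sigma_0}{k^2}\ge\frac{c\,d_M^{3/2}}{\sqrt n\log^2(2d_M)}.
$$
By Lemma 10, the two laws of the sample are within $1/p+e^{-cn}$ in total variation. No test can then have both errors at most $\alpha$. ∎

## Appendix D. Proof of Theorem 6

Let $p=q=\lfloor d/2\rfloor$ and $\iota(x)=\frac12\log(1+x^2)$.

### A. Additive Blackwellian PIDs

Use the family (9) with $\theta_0=0$. A rotation splits it into independent scalar systems, in which $X$ has gain $1\pm\theta_i$ and $Y$ has gain one. In each of these, the constituent with the larger gain is Blackwell sufficient. The Blackwellian property, (1) and additivity therefore force
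$$
UI_X=\sum_i\bigl[\iota(1+\theta_i)-\iota(1)\bigr].
$$
The summand has slope $\frac12$ at zero. The three mutual informations are sums of smooth even functions of the $\theta_i$. Lemma 11 thus applies to every component, which proves (a).

### B. The Deficiency-Based PIDs

We first compute the deficiency when a scalar $X=xM+Z_X$, with $0\le x\le1$, is used to simulate $Y=M+Z_Y$. The channel $Y'=X/t$ has cost
$$
g(x,t)=\tfrac12\bigl[t^2+(t-x)^2-2\log t-1\bigr].
$$
This is minimized by the root $t\in[1/\sqrt2,1]$ of $2t^2-xt=1$.

No other channel does better. For this $t$, let $u(m,y)$ be the ratio of the conditional densities of $Y$ and of $X/t$ given $M=m$. A Gaussian integral gives, as a function of $y$,
$$
\mathbb E[u(M,y)\mid X=\xi]\;\propto\;\exp\bigl\{-\tfrac12xt(1-t^2)(y-\xi/t)^2\bigr\},
$$
which is largest at $y=\xi/t$. So every $Y'$ generated from $X$ satisfies $\mathbb E\,u(M,Y')\le\mathbb E\,u(M,X/t)=1$. By the Donsker–Varadhan inequality, its cost is at least $\mathbb E\log u(M,Y)=g(x,t)$.

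For a product of scalar systems, use the product of these functions $u$, with $u=1$ on coordinates that can be simulated exactly. The same argument shows that $\delta$ and $\delta_G$ both equal the sum of the scalar costs.

The quantity $\widehat\delta_G$ also adds over such products. It depends on $T$ only through $TH_X$, which is the same for all minimizers by strict convexity. Replacing $T$ by its diagonal preserves feasibility and does not increase the objective. The scalar cost is zero when exact simulation is possible, and otherwise equals $g(x,t)$ with $t=\sqrt{(1+x^2)/2}$.

Write $g(x)$ for the cost under either choice of $t$, and put $e(x)=\iota(1)-\iota(x)-g(x)$. In both cases $e$ is smooth, with $e(0)=0$ and $e'(0)=1/\sqrt2$. Also $e(\frac12)>0$, because $g(\frac12)<0.09$ and $\iota(1)-\iota(\frac12)>0.23$.

Now take $H_X=\operatorname{diag}(\Theta,I_p)$ and $H_Y=\operatorname{diag}(I_p,\frac12I_p)$. Definition 6 gives
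$$
RI=\sum_i\iota(\theta_i)+p\,\iota(\tfrac12)+\min\Bigl\{p\,e(\tfrac12),\ \sum_ie(\theta_i)\Bigr\}.
$$
Since $\sigma_0$ is small, the minimum is attained by its second argument. The summand of $RI$ thus has slope $1/\sqrt2$ at zero, while those of the mutual informations have slope zero. Lemma 11 proves (b).

### C. The Upper Bound for the $\delta_G$-PID

With $S=\Sigma_T+T\Sigma_{X|M}T^{\mathsf T}$, twice the Gaussian deficiency is the infimum of
$$
\operatorname{Tr}\Bigl\{S^{-1}\bigl[\Sigma_{Y|M}+(TH_X-H_Y)\Sigma_M(TH_X-H_Y)^{\mathsf T}\bigr]\Bigr\}+\log\frac{\det S}{\det\Sigma_{Y|M}}-d
$$
over $T$ and positive definite $S\succcurlyeq T\Sigma_{X|M}T^{\mathsf T}$.

Whiten so that $\Sigma_M=\Sigma_{X|M}=\Sigma_{Y|M}=I$. We may restrict to pairs $(T,S)$ whose trace term is at most $d$, since otherwise scaling $S$ up lowers the objective. Such pairs satisfy
$$
\|S^{-1/2}T\|\le1,\qquad\|S^{-1/2}\|_F^2+\|S^{-1/2}(TH_X-H_Y)\|_F^2\le d .
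$$

Suppose that $\Sigma_M$, $H_X$, $H_Y$, $\Sigma_{X|M}$ and $\Sigma_{Y|M}$ each change by at most $\eta\le\frac12$ in operator norm. The pair $(T,(1+\eta)S)$ is feasible for the new problem, and $S^{-1/2}(TH_X-H_Y)$ changes by at most $2\eta\sqrt d$ in Frobenius norm. The objective therefore rises by at most $Cd\eta$. Exchanging the roles of the two systems gives the reverse bound for small $\eta$.

With probability at least $1-\alpha/2$, the sample versions of these five matrices are within $\eta=C\sqrt{d/n}$ of the true ones. Both plug-in deficiencies then have error at most $Cd^{3/2}/\sqrt n$. Remark 1 and (1) complete the proof. ∎
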